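\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Minimax Single Observation Confidence Intervals for a Normal Mean Are Infinite Mixtures at Levels Just Above One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One normal observation with unknown variance is enough to give a confidence interval for the mean. According to Portnoy (2018), the shortest randomized scale-sign invariant interval can always be taken to be a mixture of two non-randomized ones. We show that there is a (non-explicit) $\gamma_0>1/2$ such that no finite mixture is optimal at any level in $(1/2,\gamma_0)$. We also find how many intervals are needed at these levels. The lower endpoints of every optimal rule accumulate at zero from both sides, and on each side the number at distance more than $t$ from zero is asymptotic to $\pi^{-2}\log^2(1/t)$. At any level in $(1/2,1)$, an optimal rule is either a finite mixture or obeys this law. Finally, at every level in $(1/2,1)$ the optimal interval is strictly improved by a randomized disconnected set, and no invariant set with a finite expected number of components is optimal.
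\end{abstract}

\section{Introduction and main result}

Let $X\sim{\cal N}(\mu,\sigma^2)$ be observed once, with both parameters unknown, and put $\lambda=|\mu|/\sigma$. For $c_1\le c_2$, write $[c_1,c_2]$ for the scale-sign invariant confidence interval
$$
\{\mu:\ c_1\le \mu/X\le c_2\}.
$$
The degenerate interval $[1,1]$ plays the part of the empty one. A {\it rule} is a distribution $F$ for a pair $C_1\le C_2$, drawn independently of $X$, whose expected length (in units of $|X|$), $\ell(F)=E(C_2-C_1)$, is finite. For $\lambda>0$ let $P_F(\lambda)$ be its coverage probability. The rule has {\it level} $\gamma$ if $P_F(\lambda)\ge\gamma$ for all $\lambda>0$; since the intervals are closed, the coverage at $\mu=0$ is then also at least $\gamma$. Define
$$
h(\gamma)=\inf\{\ell(F):\ F\mbox{ has level }\gamma\},
$$
and call a rule of level $\gamma$ {\it minimax} if $\ell(F)=h(\gamma)$. The function $h$ is convex and strictly increasing, so these are also the rules with the largest minimal coverage for their length. Let $N_+(t)$ and $N_-(t)$ be the numbers of atoms of $C_1$ in $(t,\infty)$ and in $(-\infty,-t)$.

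\begin{theorem}\label{main}
There is a $\gamma_0>1/2$ such that the following holds for each $\gamma\in(1/2,\gamma_0)$. Minimax rules exist. Every one of them is discrete, has finitely many upper endpoints, and satisfies
\begin{equation}\label{law}
N_+(t)\ \sim\ N_-(t)\ \sim\ \frac{1}{\pi^2}\,\log^2\frac1t\qquad\mbox{as } t\searrow0 .
\end{equation}
In particular, no finite mixture of invariant intervals is minimax.
\end{theorem}

Intervals from one observation go back to Stein and to Abbott and Rosenblatt (1962); Blachman and Machol (1987) study the non-randomized ones. Portnoy (2019) formulates the minimax problem and reduces it to invariant rules by a Hunt-Stein argument. Only invariant rules are treated here. Gerard (2026) gives Bayesian constructions, and corrects a misprint in Portnoy's coverage formula.

The closest earlier work is Portnoy (2018). Its Theorem 2 states that any rule is matched by a mixture of at most eight intervals, and its Corollary lowers the number to two. Theorem \ref{main} shows that these statements fail, and that no larger finite number would repair them. The difficulty lies in Lemma 2 of that paper, which takes the coverage to be convex in $c_1$ on $[0,1]$. The coverage is in fact concave for small positive $c_1$, so such endpoints cannot be eliminated.

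Section 2 introduces least favorable priors. Section 3 shows that, at any level above one half, a minimax rule satisfies \eqref{law} if it is an infinite mixture or if $P(C_1=0)>0$. Section 4 shows that $P(C_1=0)>0$ at levels near one half, which gives Theorem \ref{main}; the argument does not supply a numerical value for $\gamma_0$. Section 5 treats disconnected sets, at all levels above one half.

The use of duality for expected length follows Pratt (1961) and Evans, Hansen and Stark (2005), and deducing discreteness of a prior from analyticity is classical (Ghosh, 1964). The squared logarithm arises because the prior must approximate $1/y$ by a discrete mixture of normal tails. It is a relative of the root-exponential rates of Newman (1964) and Braess and Hackbusch (2005), though their results are not used.

Below, $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail, $\eps=\gamma-1/2\in(0,1/2)$, and $K$ is a constant that may change from line to line.

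\section{Least Favorable Priors}

The ratio $\mu/X$ is distributed as $1/(1+Z/\lambda)$ with $Z\sim{\cal N}(0,1)$. With $y(t)=|1/t-1|$, it follows that $P_F(\lambda)=E[H_\lambda(C_2)-H_\lambda(C_1)]$, where $H_\lambda(0)=0$, $H_\lambda(1)=1/2$, and
$$
H_\lambda(t)=\left\{\begin{array}{ll}
-\bar\Phi(\lambda y(t)) & \quad t<0\\
\bar\Phi(\lambda y(t)) & \quad 0<t<1\\
1-\bar\Phi(\lambda y(t)) & \quad t>1 .
\end{array}\right.
$$
Extend $H_\lambda(t)$ and $P_F(\lambda)$ to $\lambda\in[0,\infty]$ by continuity. A second form of the coverage will also be needed. Put $\psi(t)=P(C_1\le t\le C_2)$ and
$$
U(y)=\psi\Big(\frac1{1+y}\Big)+\psi\Big(\frac1{1-y}\Big)-2\gamma\qquad(y>0),
$$
modified to be right continuous. Then $|U|\le2$, and
\begin{equation}\label{D}
D(\lambda)\equiv P_F(\lambda)-\gamma=\int_0^\infty U(y)\,\lambda\varphi(\lambda y)\,dy\qquad(0<\lambda<\infty).
\end{equation}
For a finite measure $\Pi$ on $[0,\infty]$ with total mass $m$, define
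$$
G(y)=\int\bar\Phi(\lambda y)\,d\Pi,\qquad
g(y)=-G'(y)=\int_{(0,\infty)}\lambda\varphi(\lambda y)\,d\Pi\qquad(y>0),
$$
$$
\Psi(t)=\int H_\lambda(t)\,d\Pi-t,\qquad M=\sup_{c_1\le c_2}\,[\Psi(c_2)-\Psi(c_1)] .
$$
Thus $\Psi(0)=0$, $\Psi(0\pm)=\pm\Pi\{0\}/2$, $\Psi(1)=m/2-1$, and $\Psi'(t)=g(y(t))/t^2-1$ for $t\ne0,1$. For $y>1$,
\begin{equation}\label{two}
\Psi\Big(\frac1{1+y}\Big)=G(y)-\frac1{y+1},\qquad
\Psi\Big(\frac1{1-y}\Big)=\frac1{y-1}-G(y).
\end{equation}

\begin{lemma}\label{dual}
A minimax rule exists. There is a finite measure $\Pi$ on $[0,\infty]$, called a least favorable prior, with
\begin{equation}\label{lag}
h(\gamma)=\inf_F\Big\{\ell(F)-\int(P_F-\gamma)\,d\Pi\Big\}=\gamma m-M .
\end{equation}
Every minimax rule satisfies $\Psi(C_2)-\Psi(C_1)=M$ a.s., and $D=0$ a.e.\ $(\Pi)$.
\end{lemma}

\begin{proof}
For $c>1$, the interval $[-c,c]$ misses $\mu$ with probability at most $\varphi(1)\log\frac{c+1}{c-1}$, because $u\varphi(u)\le\varphi(1)$. So some rule has $P_F>\gamma$ on all of $[0,\infty]$.

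Take a weak limit point of a minimizing sequence on the compact set $\{-\infty\le c_1\le c_2\le\infty\}$, with length zero assigned to the diagonal. On this set the length is lower semicontinuous, and the coverage at each $\lambda\in(0,\infty)$ is continuous. Replacing degenerate intervals at infinity by $[1,1]$ gives a minimax rule.

The rules form a convex set, the map $F\mapsto P_F-\gamma$ into $C[0,\infty]$ is affine, and the constraint holds strictly for some rule. The Lagrange multiplier theorem (Luenberger, 1969, Section 8.3) therefore gives a positive functional on $C[0,\infty]$, that is, a measure $\Pi$, satisfying the first equality in \eqref{lag}. The second equality holds by the definition of $M$. For a minimax rule,
$$
0=\ell(F)-h(\gamma)=E[M-\Psi(C_2)+\Psi(C_1)]+\int D\,d\Pi ,
$$
and both integrands are non-negative.
\end{proof}

From here through Section 4, $F$ is minimax and $\Pi$ is least favorable. Let $f_0(t)=1/(t^2+(1-t)^2)$.

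\begin{lemma}\label{struct}
{\rm(a)} We have $1/2<\Psi(1)\le M\le\Psi(1)+\eps m$, and
\begin{equation}\label{regret}
E\int_{[C_1,C_2]\,\triangle\,[0,1]}|1-f_0(t)|\,dt\ \le\ h(\gamma)-1-\pi\eps .
\end{equation}
{\rm(b)} Almost surely $C_1<C_2$, $C_1$ minimizes $\Psi$ on $(-\infty,C_2]$, and $C_2$ maximizes $\Psi$ on $[C_1,\infty)$. The rule is discrete, and its endpoints form a bounded set with no accumulation point other than $0$.

\noindent{\rm(c)} $U$ is a step function with finitely many jumps on each bounded interval, and $U\le-2\eps$ near $y=1$. The restriction of $\Pi$ to $(0,\infty)$ is discrete, and the number $\nu(Y)$ of its atoms in $[1/Y,\infty)$ is finite. If $U$ has finitely many sign changes, then $\Pi$ has finitely many atoms.
\end{lemma}

\begin{proof}
(a) The measure $\sqrt{2\pi}\,e^{-\lambda^2/2}d\lambda$ has mass $\pi$, and its function $g$ is $1/(1+y^2)$. Integrating $P_F\ge\gamma$ against it gives $\int\psi f_0\ge\gamma\pi$. Now $f_0>1$ exactly on $(0,1)$, and $\int_0^1f_0=\pi/2$. So the left side of \eqref{regret} equals
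$$
\int(\psi-1_{[0,1]})(1-f_0)=h(\gamma)-1-\int\psi f_0+\frac\pi2 ,
$$
and \eqref{regret} follows. By \eqref{lag}, $0\le M-\Psi(1)=\eps m-(h(\gamma)-1)$. Since $h(\gamma)-1\ge\pi\eps$, we get $m\ge\pi$ and $\Psi(1)\ge\pi/2-1>1/2$.

(b) The first sentence follows from Lemma \ref{dual}, since $M>0$. Hence endpoints other than 0 and 1 are zeros of $\Psi'$. If $g(0+)\le1$, then $\Psi'<0$ on $(1,\infty)$, so $C_2\le1$ and $P_F(\infty)\le1/2$, which is impossible. Thus $g(0+)>1$, and $\Psi'>0$ on a punctured neighborhood of 1. Also $\Psi'\to-1$ at $\pm\infty$. As $\Psi'$ is analytic off $\{0,1\}$, its zeros are bounded and can accumulate only at 0.

(c) The statements on $U$ follow from (b), since $\psi$ vanishes outside a bounded set. For large $\lambda$, $D(\lambda)$ is non-zero, with the sign of the first non-zero step of $U$. Being analytic, $D$ has finitely many zeros in $[1/Y,\infty)$, and $\Pi$ is carried by the zeros of $D$. The last statement is Descartes' rule for Laplace transforms (Karlin, 1968): \eqref{D} has no more zeros than $U$ has sign changes.
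\end{proof}

\section{Infinite Mixtures}

If $\Psi$ has a local minimum at zero, then \eqref{two} traps $G$ between $1/(y+1)$ and $1/(y-1)$ for large $y$. A discrete prior needs many atoms to stay in so narrow a corridor. Each atom is a double zero of $D$, and these zeros in turn require many endpoints.

\begin{theorem}\label{dich}
For each $\gamma\in(1/2,1)$, exactly one of the following holds.

\noindent{\rm(i)} Every minimax rule is a finite mixture with $P(C_1=0)=0$.

\noindent{\rm(ii)} Every minimax rule has finitely many upper endpoints and satisfies \eqref{law}, and every least favorable prior satisfies $\nu(Y)\sim\pi^{-2}\log^2Y$ as $Y\to\infty$.
\end{theorem}

\noindent{\bf Proof.} We first separate the two cases, and then prove four counting inequalities. Constants in this section may depend on $F$, on $\Pi$, and on the auxiliary parameters $\beta$ and $\delta$.

\begin{lemma}\label{sep}
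If $F$ is not a finite mixture, or if $P(C_1=0)>0$, then $\Psi\ge0$ near $0$. Conversely, if $\Psi\ge0$ near $0$, then $\Pi\{0\}=0$, there are finitely many upper endpoints, and $\Psi$ vanishes at all lower endpoints near $0$.
\end{lemma}

\begin{proof}
A lower endpoint at 0 is a local minimum of $\Psi$, which settles the case $P(C_1=0)>0$.

Case 1: $\Pi\{0\}=0$. Here $\Psi$ is continuous at 0. An upper endpoint $c\le1$ has $\Psi(c)\ge\Psi(1)>1/2$, so some interval $[-\delta,\delta]$ contains no upper endpoint. Every lower endpoint in this interval therefore minimizes $\Psi$ over it. If such endpoints accumulate at 0, the minimum is $\Psi(0)=0$. Both assertions follow.

Case 2: $\Pi\{0\}>0$. Here $\Psi(0-)<0<\Psi(0+)$, so we need only show that $F$ is finite. By Lemma \ref{struct}(b), for small $\delta$ there is no upper endpoint in $(-\delta,0)$ and no lower endpoint in $(0,\delta)$. Hence $U$ is eventually non-decreasing, and $\Pi$ has finitely many atoms. Then $y^2g(y)\to0$ as $y\to\infty$, so $\Psi'(t)\to-1$ as $t\to0$, and endpoints cannot accumulate at 0.
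\end{proof}

It now suffices to assume that $\Psi\ge0$ near 0 and to prove the asymptotics in (ii). Put
$$
Q(y)=(y^2-1)\,G(y)-y .
$$
By \eqref{two} and Lemma \ref{sep}, there is a $y_0>1$ such that $|Q|\le1$ on $[y_0,\infty)$, and such that the jumps of $U$ beyond $y_0$ are of two kinds. A negative lower endpoint gives an upward jump, at which $Q=1$. A positive lower endpoint gives a downward jump, at which $Q=-1$.

Let $n_-(Y)$ and $n_+(Y)$ count the jumps of these two kinds in $(y_0,Y)$, so that $N_\pm(t)=n_\pm(1/t\mp1)+O(1)$. Let $J(Y)$ be the number of maximal runs of jumps of one kind in $(y_0,Y)$. Then
\begin{equation}\label{runs}
J(Y)\le2\,n_\pm(Y)+1 .
\end{equation}
Finally, let $\tau$ be the image under $s=\lambda^2$ of the measure $\lambda\,d\Pi/\sqrt{2\pi}$ on $(0,\infty)$. It is finite, and $g(y)=\int e^{-sy^2/2}\,d\tau(s)$.

\begin{lemma}\label{many}
$\nu(Y)\ge(1-o(1))\,\pi^{-2}\log^2Y$.
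\end{lemma}

\begin{proof}
The function $\Theta(z)=\int(s-z)^{-1}d\tau(s)$ is meromorphic off the origin, and its poles are the atoms of $\tau$. Put $R_0(y)=G(y)-\min(1,1/y)$, so that $|R_0(y)|\le K/(1+y^2)$. For $\re z<0$, integration by parts gives
$$
\Theta(z)=\int_0^\infty ye^{zy^2/2}g(y)\,dy
=\int_1^\infty e^{zy^2/2}\,\frac{dy}y+\int_0^\infty R_0(y)(1+zy^2)e^{zy^2/2}\,dy .
$$
Fix $\beta\in(\pi/2,\pi)$ and let $z\to0$ along the ray $\arg z=\beta$. The first term on the right is an exponential integral, equal to $-\frac12\log(-z)$ plus a real constant plus $O(|z|)$. Since $|(1+zy^2)e^{zy^2/2}-1|\le K\min(1,|z|y^2)$, the second term is $\int R_0+O(|z|^{1/2})$. So for some real $c$, the function
$$
W(z)=\Theta(z)+\tfrac12\log z-c
$$
equals $i\pi/2+O(|z|^{1/2})$ on the ray.

Now $\im W\ge0$ in the upper half plane, and $W$ is real on the positive axis, apart from its poles. Hence
$$
B(\zeta)=\frac{W(e^\zeta)-i\pi/2}{W(e^\zeta)+i\pi/2}
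$$
is analytic, with $|B|\le1$, on the closed strip $0\le\im\zeta\le\beta$. On the upper edge $|B|\le Ke^{\re\zeta/2}$. On the lower edge $|B|=1$, and $B(v)=1$ exactly when $e^v$ is an atom of $\tau$. The Phragm\'en-Lindel\"of principle gives
$$
\log|B(\zeta)|\le\frac{\im\zeta}\beta\Big(\frac{\re\zeta}2+\log K\Big),
$$
because the right side is harmonic and grows at most linearly in the strip.

Both sides vanish on the real line. Comparing normal derivatives there and using the Cauchy-Riemann equations,
$$
\frac d{dv}\arg B(v)\ \ge\ -\frac1\beta\Big(\frac v2+\log K\Big).
$$
Thus $\arg B$ increases by at least $\beta^{-1}\log^2Y-O(\log Y)$ on $[-2\log Y,0]$. Each full turn produces an atom of $\tau$ in $[Y^{-2},1]$. Divide by $2\pi$ and let $\beta\searrow\pi/2$.
\end{proof}

\begin{lemma}\label{few}
$J(Y)\le(2+o(1))\,\pi^{-2}\log^2Y$.
\end{lemma}

\begin{proof}
Fix $\beta\in(0,\pi/4)$ and put $a=\sqrt{\cos2\beta}$. In the sector $|\arg y|\le\beta$, the function $g$ is analytic and $|g(y)|\le g(a|y|)$. So $G(y)=\int_1^\infty yg(yu)\,du$ is analytic there, with $|G(y)|\le G(a|y|)/a\le K/|y|$. Hence $|Q(e^\zeta)|\le Ke^{\re\zeta}$ on the half strip $\re\zeta\ge\log y_0$, $|\im\zeta|\le\beta$, while $|Q(e^\zeta)|\le1$ on its axis.

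Apply the Phragm\'en-Lindel\"of principle above and below the axis. With $K'$ large enough to handle the left edge,
$$
\log|Q(e^\zeta)|\le\frac{|\im\zeta|}\beta\,(\re\zeta+\log K)+K'\re e^{-\zeta}.
$$
As $v\to\infty$, the functions $z\mapsto Q(e^{v+z/v})$ are therefore locally bounded. Each limit point $f$ is entire, is real on the real line, and satisfies $|f(z)|\le e^{|\im z|/\beta}$. Such a function obeys $\beta^2f'^2+f^2\le1$ on the real line (the Bernstein-Szeg\H{o} inequality; see Boas, 1954, Section 11.4). So it needs a distance of at least $\pi\beta$ to pass between $-1$ and $1$.

Let $e^{v_j}$ be the first jump of the $j$-th run. The values $Q(e^{v_j})$ alternate between $1$ and $-1$, so $\liminf v_j(v_{j+1}-v_j)\ge\pi\beta$. It follows that $v_j^2\ge(2\pi\beta-o(1))\,j$. Let $\beta\nearrow\pi/4$.
\end{proof}

To link the two counts we need a local form of Descartes' rule. It rests on the following consequence of the Harish-Chandra integral, whose connection with total positivity is due to Gross and Richards (1989).

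\begin{lemma}\label{hc}
Let $a_0,\dots,a_n\in[a,b]$ and let $z_1,\dots,z_n$ be real, with repetitions allowed. The equation $\prod_j(d/dx+a_j)\,p=0$ has a solution
$$
p(x)=\omega(x)\prod_{i=1}^n(x-z_i)\quad\mbox{with}\quad e^{-bx}\le\omega(x)\le e^{-ax}\quad(x\ge0).
$$
\end{lemma}

\begin{proof}
Put $z_0=x$ and $\omega_0(x)=\int\exp(-\sum_{i,j=0}^n|u_{ij}|^2z_ia_j)\,du$, the integral being over the unitary group with Haar measure. For distinct arguments, the formula of Harish-Chandra (1957) says that $\omega_0$ is a constant multiple of
$$
\det(e^{-z_ia_j})\Big/\prod_{i<j}(z_i-z_j)(a_i-a_j).
$$
So $\omega_0(x)\prod_{i\ge1}(x-z_i)$ is a linear combination of the $e^{-a_jx}$, and it solves the equation. By continuity it also does so when arguments coincide. Finally, $\omega_0$ is a positive mixture of functions $e^{-cx}$ with $c=\sum_j|u_{0j}|^2a_j\in[a,b]$. Take $\omega=\omega_0/\omega_0(0)$.
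\end{proof}

\begin{lemma}\label{fwd}
For each $\delta\in(0,1)$, $\ 2\nu(Y^{1-\delta})\le J(Y)+O(1)$.
\end{lemma}

\begin{proof}
Let $n$ be the number of sign changes of $U$ on $(0,Y)$. Since $U$ is monotone along each run, $n\le J(Y)+O(1)$, which is $O(\log^2Y)$ by Lemma \ref{few}. Choose $z_1,\dots,z_n\in(0,Y^2/2)$ so that $U(y)\prod_i(y^2/2-z_i)$ has one sign on $(0,Y)$. Put $s_*=Y^{-2+2\delta}$. It suffices to show that, for large $Y$, $\tau$ has at most $n/2$ atoms in $[s_*,1]$.

Suppose it has more. Choose $a_0,\dots,a_n$ among these atoms, using each at most twice, and take $p$ from Lemma \ref{hc}. The function $s\mapsto\int U(y)e^{-sy^2/2}dy$ is non-negative and vanishes at each atom, so its derivative vanishes there too. Hence $\int_0^\infty U(y)\,p(y^2/2)\,dy=0$, and
$$
\int_0^Y|U(y)\,p(y^2/2)|\,dy\le2\int_Y^\infty y^{2n}e^{-s_*y^2/2}\,dy
\le\exp\big(-Y^{2\delta}/4+O(\log^3Y)\big).
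$$
On the other hand, $|U|\ge2\eps$ on a fixed interval $I$ around 1, and $\int_I\log|y^2/2-z|\,dy$ is bounded below over all real $z$. By Jensen's inequality the left side is at least $e^{-K(n+1)}$. This is a contradiction for large $Y$.
\end{proof}

\begin{lemma}\label{back}
For each $\delta\in(0,1)$, $\ n_\pm(Y)\le\nu(Y^{1+\delta})+O(\log Y)$.
\end{lemma}

\begin{proof}
Insert the identity $e^{-vy}=\int_0^\infty e^{-sy^2/2}\,vs^{-3/2}\varphi(v/\sqrt s)\,ds$ into $(y\pm1)^{-2}=\int_0^\infty ve^{\mp v}e^{-vy}\,dv$. This gives
\begin{equation}\label{mix}
\frac1{(y\pm1)^2}=\int_0^\infty e^{-sy^2/2}q_\pm(s)\,ds,\qquad
q_\pm(s)=\int_0^\infty u^2e^{\mp u\sqrt s}\varphi(u)\,du ,
\end{equation}
for $y>0$ with the upper sign, and for $y>1$ with the lower sign. Both densities are bounded away from zero on $(0,1]$.

The function $G(y)-1/(y\pm1)$ vanishes, with its derivative, at each jump counted by $n_\pm(Y)$. By Rolle's theorem, $g(y)=(y\pm1)^{-2}$ at $2n_\pm(Y)-1$ distinct points $y_i\in(y_0,Y)$.

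Let $s_1,\dots,s_k$ be the atoms of $\tau$ in $[Y^{-2-2\delta},\infty)$. Then $k=\nu(Y^{1+\delta})=O(\log^2Y)$ by Lemmas \ref{few} and \ref{fwd}. Put $j=2n_\pm(Y)-2-2k$, which we may assume is positive. Lemma \ref{hc}, with exponents $y_i^2/2$, gives a linear combination of the functions $e^{-sy_i^2/2}$ of the form
$$
p(s)=\omega(s)\,(Y^2s)^j\prod_{l=1}^k\Big(1-\frac s{s_l}\Big)^2,\qquad e^{-Y^2s/2}\le\omega(s)\le1 .
$$
By the choice of the $y_i$, $\int p\,q_\pm\,ds=\int p\,d\tau$. Only atoms below $Y^{-2-2\delta}$ contribute to the right side, so it is at most $KY^{-2\delta j}$.

On the left side, $p\ge0$, so we may restrict the integral to $[Y^{-2},2Y^{-2}]$. Since $\int_1^2\log|1-u/z|\,du$ is bounded below over $z>0$, Jensen's inequality gives the lower bound $Y^{-2}e^{-K(k+1)}$. Comparing the two bounds, $j=O(\log Y)$.
\end{proof}

The four inequalities now close up. Lemmas \ref{many}, \ref{few} and \ref{fwd}, with $\delta\searrow0$, give $\nu(Y)\sim\pi^{-2}\log^2Y$. By \eqref{runs} and Lemmas \ref{fwd} and \ref{back},
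$$
\nu(Y^{1-\delta})-O(1)\ \le\ n_\pm(Y)\ \le\ \nu(Y^{1+\delta})+O(\log Y).
$$
Letting $\delta\searrow0$ once more proves \eqref{law}, and with it Theorem \ref{dich}.\ \rule{0.5em}{0.5em}

\section{Levels Near One Half}

It remains to show that alternative (ii) occurs. Inequality \eqref{regret} implies that $C_1$ is usually near zero when $\eps$ is small, but we need it to be exactly zero. The extra information comes from the fact that multiplying $U$ by a Gaussian function preserves the constraint $D\ge0$.

\begin{theorem}\label{atom}
As $\gamma\searrow1/2$, $\,P(C_1=0)\to1$ uniformly over the minimax rules of level $\gamma$.
\end{theorem}

\begin{proof}
In this proof $\eps$ is small, $K$ is an absolute constant, and $o(1)$ tends to zero with $\eps$, uniformly in $F$, $\Pi$ and the parameter $\rho$ below.

\medskip
Part 1: first bounds. Mixing $[0,1]$, whose coverage is identically $1/2$, with a rule of level $3/4$ gives $h(\gamma)\le1+K\eps$. Inserting the latter rule in \eqref{lag} gives $m\le K$. By \eqref{regret}, $(C_1,C_2)\to(0,1)$ in probability. Hence
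\begin{equation}\label{small}
U\to0\quad\mbox{uniformly on compact subsets of }(0,\infty).
\end{equation}

Let $\eta=-\inf_{t\le1/4}\Psi(t)\ge0$. Since $M\ge\Psi(1)+\eta$, Lemma \ref{struct}(a) gives $\eta\le K\eps\le1/8$. For $y\ge3$ the two values in \eqref{two} add to $2/(y^2-1)\le1/4$, so $\Psi\le1/4+\eta$ on $[-1/2,1/4]$. An upper endpoint in this interval would give $M\le1/4+2\eta\le1/2$, which is false. Consequently, every lower endpoint in the interval has $\Psi=-\eta$.

Put $R(y)=G(y)-1/y$ and $w(y)=y^{-2}+\eta$. By \eqref{two}, for $y\ge3$,
$$
-\frac1{y(y+1)}-\eta\ \le\ R(y)\ \le\ \frac1{y(y-1)}+\eta .
$$
The right bound is attained at the upward jumps of $U$ in $(3,\infty)$, and the left bound at the downward jumps. In particular, jumps from endpoints of opposite signs never cancel. So on $(3,\infty)$,
\begin{equation}\label{RdU}
|R|\le\tfrac32\,w,\qquad R\,dU\ge\tfrac34\,w\,|dU| ,
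\end{equation}
and the total variation of $U$ there is
$$
V=P(-1/2<C_1<1/4,\ C_1\ne0).
$$
We must show that $V=o(1)$.

\medskip
Part 2: Gaussian damping. For $0<r\le1$ let $\chi_r(y)=e^{-r^2y^2/2}$. By Lemma \ref{dual} and \eqref{D}, $\int Ug\,dy=0$. Since $\chi_r(y)\varphi(\lambda y)=\varphi(y\sqrt{\lambda^2+r^2})$ and $D\ge0$, we also have $\int U\chi_rg\,dy\ge0$. Further, $(1-\chi_r)/y^2=\sqrt{2\pi}\int_0^r\lambda\varphi(\lambda y)\,d\lambda$. Together these give
\begin{equation}\label{key}
\sqrt{2\pi}\int_0^rD(\lambda)\,d\lambda+\int_0^\infty U\,(1-\chi_r)\,(g-y^{-2})\,dy\ \le\ 0 .
\end{equation}
Since $yg(y)\le m$, the part of the second integral over $(0,3)$ is at most $Kr^2\int_0^3|U|$ in absolute value. Since $g-y^{-2}=-R'$, the rest equals
$$
U(3)(1-\chi_r(3))R(3)-U(\infty)R(\infty)+\int_{(3,\infty)}(1-\chi_r)R\,dU+r^2\int_3^\infty y\chi_rRU\,dy .
$$
Here $U(\infty)R(\infty)=D(0)\,\Pi\{0\}=0$.

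If $\eta>0$, put $\rho=\sqrt\eta$. If $\eta=0$, let $\rho$ be any number in $(0,\sqrt\eps\,]$. Define
$$
\theta(y)=\frac1{1+\rho^2y^2},\qquad A=\int_3^\infty|U|\,\theta\,\frac{dy}y<\infty,\qquad
A^*=A+|U(3)|+\int_0^3|U| .
$$
By \eqref{small}, $A^*=A+o(1)$. For $\rho\le r\le1$ we have $y^2w\chi_r\le(1+r^2y^2)\chi_r\le K\theta$. So \eqref{RdU} and \eqref{key} yield
\begin{equation}\label{both}
\int_0^rD(\lambda)\,d\lambda+\int_{(3,\infty)}(1-\chi_r)\,w\,|dU|\ \le\ Kr^2A^*\qquad(\rho\le r\le1).
\end{equation}
Taking $r=\rho$ and using $1-\chi_\rho\ge\rho^2y^2\theta/2$,
\begin{equation}\label{tv}
\int_{(3,\infty)}(1+\eta y^2)\,\theta\,|dU|\ \le\ KA^* .
\end{equation}
The left side equals $V$ if $\eta>0$, and increases to $V$ as $\rho\searrow0$ if $\eta=0$. It therefore suffices to prove that $A=o(1)$.

\medskip
Part 3: bounding $A$. Fix $\delta\in(0,1)$ and let $b=\delta^{-1}1_{[1,1+\delta]}$. The functions $u\mapsto\varphi(\lambda u)$, $\lambda>0$, span a dense subspace of $L^1((0,\infty),(1+u^2)\,du)$, by the Hahn-Banach theorem and uniqueness of Laplace transforms. So there is a finite sum $\kappa(u)=\sum_ja_j\lambda_j\varphi(\lambda_ju)$, depending only on $\delta$, with $\int|b-\kappa|(1+u^2)\,du<\delta$. Comparing $U(Y)$ with $\int U(Yu)b(u)\,du$ and using \eqref{D},
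$$
|U(Y)|\le\int_{(Y,(1+\delta)Y]}|dU|+\int_0^\infty|U(Yu)|\,|b-\kappa|(u)\,du+\sum_j|a_j|\,D(\lambda_j/Y).
$$
Fix $Y_0\ge\max(3,\,2\max_j\lambda_j)$, and integrate this inequality over $(Y_0,\infty)$ against $\theta(Y)\,dY/Y$.

The first term contributes at most $4\delta\int_{(3,\infty)}\theta\,|dU|$, which is at most $K\delta A^*$ by \eqref{tv}.

For the second term, $\theta(y/u)\le(1+u^2)\theta(y)$, and so
$$
\int_{Y_0}^\infty|U(Yu)|\,\theta(Y)\frac{dY}Y\le(1+u^2)A+1_{\{u<1\}}\int_{3u}^3|U|\,\frac{dy}y .
$$
The last integral is at most $2\log(1/u)$, and tends to zero for each $u$ by \eqref{small}. By dominated convergence, the second term contributes at most $\delta A+o(1)$.

In the third term substitute $\lambda=\lambda_j/Y$. With $K_\delta$ depending only on $\delta$, the contribution is at most
$$
K_\delta\sum_j\int_0^{\lambda_j/Y_0}\frac{D(\lambda)}{\max(\lambda,\rho)}\,d\lambda\ \le\ K_\delta\,(\rho+1/Y_0)\,A^* .
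$$
To get the last bound, split the range at $\rho,2\rho,4\rho,\dots$ and apply \eqref{both} to each piece.

Since $\int_3^{Y_0}|U|\,dy/y=o(1)$, we conclude that
$$
A\le\big[K\delta+K_\delta(\rho+1/Y_0)\big]\,A^*+o(1).
$$
Recall that $\rho\le K\sqrt\eps$. Choose $\delta$, and then $Y_0$, so that the bracket is below $1/2$ for all small $\eps$. As $A$ is finite and $A^*=A+o(1)$, this gives $A=o(1)$.
\end{proof}

Theorem \ref{atom} excludes alternative (i) of Theorem \ref{dich} on some interval $(1/2,\gamma_0)$. With Lemmas \ref{dual} and \ref{struct}, this proves Theorem \ref{main}.

Although no finite mixture is optimal in this range, long finite mixtures lose little. Let $h_k(\gamma)$ be the infimum of $\ell(F)$ over mixtures of at most $k$ intervals with level $\gamma$.

\begin{corollary}
For fixed $\gamma\in(1/2,\gamma_0)$, $\,h_k(\gamma)>h(\gamma)$ for every $k$, and
$$
h_k(\gamma)-h(\gamma)\le\exp\Big(-(1-o(1))\,\pi\sqrt{k/2}\,\Big)\qquad\mbox{as }k\to\infty .
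$$
\end{corollary}

\begin{proof}
The compactness argument of Lemma \ref{dual} shows that $h_k(\gamma)$ is attained, so Theorem \ref{main} gives the strict inequality. For the upper bound, take a minimax rule and move every lower endpoint in $[-t,t]$ to $-t$. This keeps the level and adds at most $2t$ to the length. Next, pair lower and upper endpoints by their quantiles, which preserves their order and changes neither coverage nor length. By \eqref{law}, the resulting rule uses $(2+o(1))\,\pi^{-2}\log^2(1/t)$ intervals.
\end{proof}

The lower limit $1/2$ in Theorem \ref{main} is sharp. By \eqref{mix} there is a prior of mass 2 with $g(y)=(1+y)^{-2}$. Integrating the coverage of any rule of level $\gamma$ against it gives
$$
2\gamma\le\int\psi(t)\,(|t|+|1-t|)^{-2}\,dt\le\ell(F).
$$
So for $\gamma\le1/2$ a mixture of $[0,1]$ and the empty interval is minimax, as stated in Portnoy (2018).

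\section{Disconnected Confidence Sets}

At the customary levels, such as 95\%, we do not decide between the alternatives of Theorem \ref{dich}. But if the confidence set may be disconnected, finite constructions fail at every level above one half.

Consider sets $\{\mu:\mu/X\in{\cal C}\}$, where ${\cal C}$ is a random finite union of intervals, independent of $X$, with finite expected measure and a finite expected number of components. Then $\psi(t)=P(t\in{\cal C})$ is integrable and of bounded variation, the expected measure is $\int\psi$, and \eqref{D} gives the coverage. Conversely, every such function $\psi$ with values in $[0,1]$ arises in this way, up to a null set: take ${\cal C}=\{\psi>\xi\}\cup\{0\}$ with $\xi$ uniform on $(0,1)$.

\begin{theorem}
Let $\gamma\in(1/2,1)$. For each set of this kind with level $\gamma$, there is another with level $\gamma$ and strictly smaller expected measure. In particular, expected measure less than $h(\gamma)$ can be achieved.
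\end{theorem}

\begin{proof}
Suppose that $\psi$ minimizes $\int\psi$ in this convex class, subject to $D\ge0$. For every member of the class, $D$ extends continuously to $[0,\infty]$, and its two end values depend only on $\psi(0\pm)$ and $\psi(1\pm)$. As in Lemma \ref{dual}, there is a finite measure $\Pi$, carried by the zeros of $D$, such that $\psi$ minimizes $\int\psi-\int D\,d\Pi$ over the whole class.

Since $\psi(\pm\infty)=0$ and $\gamma>1/2$, $U$ is negative near $y=1$. So $D$ is not identically zero, and $\Pi$ is discrete. By \eqref{mix} and uniqueness of Laplace transforms, $g$ is not $(1+y)^{-2}$, so $\Psi'$ does not vanish identically on $(0,1)$. It also tends to $-1$ at $\pm\infty$, and so by analyticity it has only countably many zeros.

Varying $\psi$ on compact intervals that avoid 0 and 1 shows that $\psi=1_{\{\Psi'>0\}}$ almost everywhere. Having bounded variation, $\psi$ is then a.e.\ the indicator of a finite union of intervals. The condition $D(0)\ge0$ reads $\psi(0+)+\psi(0-)\ge2\gamma>1$, so $\psi=1$ a.e.\ near 0.

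But $U$ now has finitely many sign changes, so $\Pi$ has finitely many atoms. Hence $\Psi'(t)\to-1$ as $t\to0$, and $\psi=0$ a.e.\ near 0. This is a contradiction.
\end{proof}

\section*{References}

\begin{description}
\item Abbott, J. H. and Rosenblatt, J. I. (1962). Two stage estimation with one observation on the first stage. {\it Ann. Inst. Statist. Math.} 14.
\item Blachman, N. M. and Machol, R. E. (1987). Confidence intervals based on one or more observations. {\it IEEE Trans. Inform. Theory} 33.
\item Boas, R. P. (1954). {\it Entire Functions}. Academic Press.
\item Braess, D. and Hackbusch, W. (2005). Approximation of $1/x$ by exponential sums in $[1,\infty)$. {\it IMA J. Numer. Anal.} 25.
\item Evans, S. N., Hansen, B. B. and Stark, P. B. (2005). Minimax expected measure confidence sets for restricted location parameters. {\it Bernoulli} 11.
\item Gerard, D. (2026). Constructing and extending $n=1$ Bayesian confidence intervals for location parameters in location-scale families. arXiv:2607.25007.
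\item Ghosh, M. N. (1964). Uniform approximation of minimax point estimates. {\it Ann. Math. Statist.} 35.
\item Gross, K. I. and Richards, D. St. P. (1989). Total positivity, spherical series, and hypergeometric functions of matrix argument. {\it J. Approx. Theory} 59.
\item Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. {\it Amer. J. Math.} 79.
\item Karlin, S. (1968). {\it Total Positivity}, Vol. I. Stanford University Press.
\item Luenberger, D. G. (1969). {\it Optimization by Vector Space Methods}. Wiley.
\item Newman, D. J. (1964). Rational approximation to $|x|$. {\it Michigan Math. J.} 11.
\item Portnoy, S. (2018). Some theorems on optimality of a single observation confidence interval for the mean of a normal distribution. arXiv:1702.05545, version of May 2018.
\item Portnoy, S. (2019). Invariance, optimality, and a 1-observation confidence interval for a normal mean. {\it Amer. Statist.} 73.
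\item Pratt, J. W. (1961). Length of confidence intervals. {\it J. Amer. Statist. Assoc.} 56.
\end{description}

\end{document}
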